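# Negative cells under positive dependence: the worst-case size of the dependence diagram

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dependence diagram of Ćmiel and Ledwina colours a cell blue when the estimated quantile dependence function falls below a barrier computed under independence. We ask how often this can happen when the true function is nowhere negative. For every rectangle touching the boundary of the unit square we find the limit of the worst-case probability, with no regularity assumption on the copula. On growing grids with at most $\sqrt n$ points per axis, the limit is the nominal level $\alpha$. On grids of order $n$, it is $1-(1-\alpha)^e$ for two corner cells and for the global minimum, which is 13% at $\alpha=5\%$. The transition occurs at grid size $\sqrt n(\log n)^\gamma$ and is described by an explicit formula. We construct asymptotically least favourable copulas and give the sharp correction of the barrier. We also determine exactly the sets of points on which the empirical copula jointly preserves the concordance ordering at every sample size.

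**Content**

*Paper*

1. Introduction
2. The dependence diagram and its size
3. Concordance ordering at several points
4. Worst-case size and least favourable copulas
5. Conclusion and discussion

*Supplementary Material:* A.1–A.7. Proofs

## 1. Introduction

Positive quadrant dependence (PQD), introduced by Lehmann (1966), states that the copula of two variables dominates the independence copula. As a null hypothesis it is very large, and a test of it has to be calibrated somehow. One can estimate the sampling distribution from the data (Denuit and Scaillet, 2004; Scaillet, 2005). A simpler solution is to simulate under independence (Gijbels et al., 2010; Ledwina and Wyłupek, 2014; Tang et al., 2021).

The second solution is justified if the statistic is stochastically monotone in the concordance ordering. Many rank statistics are monotone in stronger orderings (Yanagimoto and Okamoto, 1969; Schriever, 1987). For concordance itself, Ledwina and Wyłupek (2014), following Yanagimoto and Okamoto, proved monotonicity of a single value of the empirical copula. They also reported finite-sample control of the level of a PQD test over the whole hypothesis. In Ledwina (2014, Section 4.2) their Theorem 1 is invoked to assert that the extremum of the standardised empirical copula over a square grid preserves the ordering.

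Ćmiel and Ledwina (2024) turned such extrema into a graphical tool. Their dependence diagram marks a cell blue if the minimum of $\bar q_n$ over the cell is significantly small, where $\bar q_n$ estimates the quantile dependence function $q$. The level is guaranteed under independence. However, a blue cell is naturally read as evidence that $q$ is negative somewhere. This raises our question: *how likely is a blue cell if $q\ge0$ everywhere?*

Our first contribution concerns finite samples. The single-point monotonicity extends to any set of points lying on a nonincreasing path, and to no other finite set.

Our second and main contribution is the limit of the worst-case probability of a blue cell. Independence is asymptotically least favourable on growing grids with $O(\sqrt n)$ points per axis, uniformly over all PQD copulas. It is not least favourable on substantially denser grids, so the assertion on extrema quoted above cannot hold for general grids.

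The closest probabilistic results that we know concern known margins and a single null distribution. The supremum of the standardised empirical process has a Gumbel limit in one dimension (Eicker, 1979; Jaeschke, 1979) and a limit of a different type in higher dimensions (Einmahl, 1996). Both kinds of behaviour occur here. Constant-factor bounds for the Simes test under negative dependence (Chi et al., 2022) are related in spirit.

Section 2 fixes the notation. Sections 3 and 4 present the two contributions, and Section 5 concludes. The proofs are in the Supplementary Material.

## 2. The dependence diagram and its size

All our statistics depend on ranks only. We therefore take i.i.d. observations $(U_k,V_k)$, $k\le n$, from a copula $C$, with associated measure $\mu_C$. Put $\mathcal I(u,v)=uv$ and $\mathcal C^+=\{C:C\ge\mathcal I\}$. Let $C_n$ be the empirical copula and $\bar C_n$ its bilinear interpolation between the *lattice points* $(i/n,j/n)$. With $w(u)=u(1-u)$ and $m(u,v)=nw(u)w(v)$, set
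$$
q(u,v)=\frac{C(u,v)-uv}{\sqrt{w(u)w(v)}},\qquad 
\bar Q_n(u,v)=\sqrt n\,\bar q_n(u,v)=\frac{n\{\bar C_n(u,v)-uv\}}{\sqrt{m(u,v)}}.
$$
Thus $C\in\mathcal C^+$ if and only if $q\ge0$.

The *grid* is $\mathbb G_n=\{j/(d+1):1\le j\le d\}^2$. We assume throughout that $d=d(n)\to\infty$ and $d<n$. Fix a rectangle $A\subset(0,1)^2$ of positive area, for example one of the hundred decile cells $\Pi_{k,l}$ or the whole square. For $\alpha\in(0,1)$ define
$$
M_n=\max_{A\cap\mathbb G_n}(-\bar Q_n),\qquad b_n(\alpha)=\min\{b:P_{\mathcal I}(M_n>b)\le\alpha\}.
$$
The lower barrier of Ćmiel and Ledwina at one-sided level $\alpha$ is $-b_n(\alpha)/\sqrt n$, and $A$ is blue when $M_n>b_n(\alpha)$. We study
$$
\operatorname{size}_n(\alpha)=\sup_{C\in\mathcal C^+}P_C\{M_n>b_n(\alpha)\}.
$$
Replacing $V$ by $1-V$ translates all results to pink cells under negative quadrant dependence.

## 3. Concordance ordering at several points

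**Theorem 1.** *For a finite set $\mathcal P\subset(0,1)^2$ the following are equivalent.*

*(a) $\mathcal P$ contains no two points $(u,v)$, $(u',v')$ with $u<u'$ and $v<v'$.*

*(b) For all $n$, all real numbers $c_p$ and all copulas $C_*\ge C_{**}$,*
$$
P_{C_*}\{C_n(p)\ge c_p\text{ for all }p\in\mathcal P\}\ \ge\ P_{C_{**}}\{C_n(p)\ge c_p\text{ for all }p\in\mathcal P\}.
$$

Consequently, the minimum of $\bar Q_n$ along a row, a column or any nonincreasing path of lattice points, calibrated under independence, gives a valid test of PQD for every $n$.

**Remark 1.** Off the lattice one cannot replace $C_n$ by $\bar C_n$, even at a single point. So Proposition 2 of Ćmiel and Ledwina (2024) does not hold in the stated generality, and we do not use it. Indeed, $\bar C_3(\frac12,\frac12)\ge\frac5{12}$ exactly when the three observations form an increasing chain. Under independence, given that the first one is $(x,y)$, this event has probability
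$$
G(x,y)=\tfrac12x^2y^2+\tfrac12(1-x)^2(1-y)^2+2w(x)w(y).
$$
We have $\partial_x\partial_yG(0,1)=-2$. Take a smooth bump $\psi\ge0$ supported inside the square near $(0,1)$. Under $\mathcal I+t\psi$ the probability is $\frac16+3t\iint\psi\,\partial_x\partial_yG+O(t^2)$, which is less than $\frac16$ for small $t>0$.

## 4. Worst-case size and least favourable copulas

### 4.1. Main result

Call $A$ a *boundary rectangle* if its closure $\bar A$ meets the boundary of the unit square. Let $\nu\in\{0,1,2\}$ count how many of the vertices $(0,1)$ and $(1,0)$ belong to $\bar A$. If $\nu\ge1$, assume that
$$
\gamma=\lim_{n\to\infty}\frac{\log^+(d/\sqrt n)}{\log\log n}\in[0,\infty]
$$
exists. If $\nu=0$, read $\nu\gamma$ as $0$.

**Theorem 2.** *(i) For every boundary rectangle and every $\alpha\in(0,1)$,*
$$
\lim_{n\to\infty}\operatorname{size}_n(\alpha)=1-(1-\alpha)\,\big[\max\{1-\alpha,\ e^{-\nu\gamma/2}\}\big]^{\,e-1}.
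$$

*(ii) If $\nu\gamma/2\ge-\log(1-\alpha)$, there is a single $C\in\mathcal C^+$ with*
$$
\limsup_{n\to\infty}P_C\{M_n>b_n(\alpha)\}=1-(1-\alpha)^e .
$$

*(iii) If $\bar A\subset(0,1)^2$, then $\lim_{\alpha\to0}\limsup_n\operatorname{size}_n(\alpha)/\alpha=1$.*

The consistency theorem of Ćmiel and Ledwina assumes $d=o(\sqrt n)$. For such grids $\gamma=0$ and the limit in (i) is $\alpha$. Their recommendation $d=2^{\lfloor\log_2(n/2)\rfloor}-1$, which their data examples follow, gives $\gamma=\infty$. The limit is then $1-(1-\alpha)^e$ for $\Pi_{1,10}$, for $\Pi_{10,1}$ and for the whole square. It remains $\alpha$ for the other 34 boundary cells.

**Table 1.** Limiting size when $\nu\ge1$ and $\gamma=\infty$.

| Nominal level $\alpha$ | 0.010 | 0.025 | 0.050 | 0.100 |
|---|---|---|---|---|
| $1-(1-\alpha)^e$ | 0.027 | 0.067 | 0.130 | 0.249 |

The inflation is not caused by interpolation. When $n$ is a power of two, the recommended grid consists of lattice points.

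### 4.2. Limit laws and a corrected barrier

Introduce the logit coordinates $s=\log\{u/(1-u)\}$ and $t=\log\{v/(1-v)\}$. Let $\Gamma_n$ be the area, in these coordinates, of the part of $A$ where $|s|,|t|\le\log d$ and $|s|+|t|\le\log n$. If $\bar A$ contains a vertex of the square, then $\Gamma_n\asymp\log^2d$. For the other boundary rectangles $\Gamma_n\asymp\log d$. With $\varphi$ the standard normal density and $\Lambda_n=\log^+(d^2/n)$, put
$$
g_n(b)=\tfrac14\Gamma_nb^3\varphi(b),\qquad \rho_n(b)=\nu\Lambda_n/b^2 .
$$

**Theorem 3.** *Let $A$ be a boundary rectangle. Suppose that $b_n\to\infty$, $g_n(b_n)\to g<\infty$ and $\rho_n(b_n)\to\rho<\infty$. Then*
$$
P_{\mathcal I}(M_n\le b_n)\to\exp(-g-\rho),\qquad \inf_{C\in\mathcal C^+}P_C(M_n\le b_n)\to\exp(-g-e\rho).
$$

Here $g$ is the rate of Gaussian excursions of $-\bar Q_n$ above $b_n$, and PQD cannot increase it. The term $\rho$ is the rate of single observations that lie close enough to $(0,1)$ or $(1,0)$ to produce a blue cell on their own. PQD can multiply this rate by $e$.

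**Remark 2.** If $\nu\ge1$ and $\gamma=\infty$, take $b_n=x\sqrt{\Lambda_n}$. The two limits become the Fréchet laws $\exp(-\nu/x^2)$ and $\exp(-e\nu/x^2)$. Hence multiplying the barrier by $\sqrt e$ restores the asymptotic size $\alpha$, and no smaller constant does. For any $\gamma$, it suffices to simulate the barrier of a boundary rectangle at level $1-(1-\alpha)^{1/e}$. This level is $0.0187$ for $\alpha=0.05$.

### 4.3. Least favourable copulas

Use *corner coordinates* $(x,y)=(u,1-v)$ at $(0,1)$ and $(x,y)=(1-u,v)$ at $(1,0)$. Then PQD says that each rectangle $[0,x]\times[0,y]$ has mass at most $xy$. A single observation produces a blue cell when, roughly, $xy<1/(nb^2)$. This region is a union of rectangles, and its mass can exceed its area.

Let $0<\kappa\le1/5$, and let $\mathcal A\subset(0,\kappa^2]$ contain $\kappa^2$. Define
$$
\Phi(z)=\sup_{a\in\mathcal A}a\log^+(ez/a),\qquad \Psi(z)=z-\Phi(z),\qquad \chi(x)=\min\Big\{1,\frac{1-x}{1-\kappa}\Big\},
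$$
$$
\Delta(x,y)=\Psi\big((x\wedge\kappa)(y\wedge\kappa)\big)\chi(x)\chi(y),\qquad C_{\mathcal A}(u,v)=uv+\Delta(u,1-v)+\Delta(1-u,v).
$$

**Proposition 1.** *(i) Let $B=\{y\le f(x)\}$ in corner coordinates, where $f:(0,1]\to[0,1]$ is nonincreasing. Then $\mu_C(B)\le e\,\mu_{\mathcal I}(B)$ for all $C\in\mathcal C^+$.*

*(ii) $C_{\mathcal A}\in\mathcal C^+$. If $\mathcal A=[e\delta,\kappa^2]$, then at each of the two vertices the arc $\{xy=\delta,\ x,y\le\kappa\}$ has mass $e\delta\log(\kappa^2/\delta)$. The total variation distance from $\mu_{\mathcal I}$ is then $O(\delta\log(\kappa^2/\delta))$.*

In words, this copula sweeps all the corner mass of $\{xy\le e\delta\}$ onto the hyperbola $xy=\delta$.

## 5. Conclusion and discussion

For boundary rectangles on growing grids of size $O(\sqrt n)$, a blue colour is asymptotically valid evidence against PQD. On grids of order $n$, two corner cells and the global minimum need a barrier that is $\sqrt e$ times larger.

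The asymptotics operate on logarithmic scales, and we make no claim about the amount of inflation in moderate samples. For interior cells we have treated only small $\alpha$. The exact limit at a fixed $\alpha$ remains open, as does the size of a one-sided version of the smoothed statistic $T_n$ of Ćmiel and Ledwina.

# Supplementary Material

## A.1. Notation and a covariance inequality

Put $\ell=\log\log n$ and $m_0=\ell^{24}$. The positive constants $K,c$ do not depend on $n$ or $C$. "With high probability" (w.h.p.) means with probability tending to one uniformly in $C\in\mathcal C^+$. As a function of the logit $s$, $\log w$ is concave, 1-Lipschitz and equal to $-|s|+O(1)$.

Let $F_n,G_n$ be the marginal empirical cdf's. We use three known facts.

**(F1)** $\sup_{0<x<1}\sqrt n\,|F_n(x)-x|/\sqrt{w(x)}=O_P(\sqrt\ell)$ (Jaeschke, 1979).

**(F2)** If $k_n\to\infty$, then $\sup_{x\ge k_n/n}|F_n(x)/x-1|$ and $\max_{i\ge k_n}|nU_{(i)}/i-1|$ tend to zero in probability (Wellner, 1978).

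**(F3)** Let $\Omega$ be the continuous centred Gaussian field with covariance $e^{-(|s-s'|+|t-t'|)/2}$. For a fixed rectangle $E$ of area $|E|>0$, we have $P(\sup_E\Omega>b)\sim|E|\,b^3\varphi(b)/4$ as $b\to\infty$ (Piterbarg, 1996, Theorem 7.1).

Write $D=C-\mathcal I$. For $p=(x,y)$ set
$$
f_p=\frac{\{1(U\le x)-x\}\{1(V\le y)-y\}}{\sqrt{w(x)w(y)}},\qquad \varepsilon(p)=\frac{D(p)}{w(x)w(y)},\qquad r(p,p')=E f_pf_{p'}.
$$

**Lemma 1.** *Let $C\in\mathcal C^+$, and let the logit coordinates of $p,p'$ differ by $a,a'\ge0$ in absolute value. Put $r_0=e^{-(a+a')/2}$ and $\varepsilon^*=\varepsilon(p)+\varepsilon(p')$. Then $|r(p,p)-1|\le\varepsilon(p)$, and*
$$
r(p,p')\ge-r_0-\varepsilon^*,\qquad r(p,p')\ge r_0\{1-(e^a-1)(e^{a'}-1)\}-\varepsilon^*/r_0 .
$$

*Proof.* Write $J_x=1(U\le x)-x$. For $x\le x'$ we have $J_xJ_{x'}=x(1-x')+(1-x')J_x-xJ_{x'}$. Hence, if $p,p'$ are opposite vertices of $[x,x']\times[y,y']$ and $\sigma^2=w(x)w(x')w(y)w(y')$, then
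$$
r=r_0+\frac{(1-x')(1-y')D(x,y)+xyD(x',y')-(1-x')yD(x,y')-x(1-y')D(x',y)}{\sigma},\tag{A.1}
$$
where $r_0=x(1-x')y(1-y')/\sigma$. In particular $r(p,p)=1+(1-2x)(1-2y)\varepsilon(p)$.

Suppose that $p=(x,y')$ and $p'=(x',y)$. Since $(1-x')/\sqrt{w(x')}\le w(x)^{-1/2}$ and $y/\sqrt{w(y)}\le w(y')^{-1/2}$, the first subtracted term in (A.1) is at most $\varepsilon(p)$. Likewise the second is at most $\varepsilon(p')$. So $r\ge r_0-\varepsilon^*$, which implies both bounds.

Suppose that $p=(x,y)$ and $p'=(x',y')$. The Fréchet bounds $D(x,y')\le x(1-y')$ and $D(x',y)\le(1-x')y$ give $r\ge-r_0$. As the rectangle has nonnegative mass,
$$
D(x,y')+D(x',y)\le(x'-x)(y'-y)+D(p)+D(p').
$$
Finally, $(x'-x)(y'-y)/\sigma=r_0(e^a-1)(e^{a'}-1)$ and $\{D(p)+D(p')\}/\sigma\le\varepsilon^*/r_0$. □

## A.2. Proof of Theorem 1

Assume (a). Put $N(i,j)=nC_n(i/n,j/n)$. Rounding the points down to the lattice changes no value of $C_n$ and preserves (a). Points with a zero coordinate give constant constraints.

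Fix $n-1$ observations, with order statistics $x_i,y_j$ and counts $N'$. Let the last observation be $(x,y)$. With $\xi_i=1(x<x_i)$ and $\eta_j=1(y<y_j)$,
$$
N(i,j)=N'(i-\xi_i,j-\eta_j)+\xi_i\eta_j.\tag{A.2}
$$
The indicator $f(x,y)$ of the event in (b) is therefore constant on the cells cut out by the $x_i$ and $y_j$. We claim that the four cells around any node $(x_a,y_b)$ satisfy
$$
f_{SW}+f_{NE}\ge f_{NW}+f_{SE}.\tag{A.3}
$$

On these cells only $\xi_a$ and $\eta_b$ vary. So $f$ is a constant times $f_1(x)f_2(y)f_3(x,y)$. The three indicators collect the constraints at $(a,j)$ with $j\ne b$, at $(i,b)$ with $i\ne a$, and at $(a,b)$, respectively.

By (A.2), $N(a,j)$ is nonincreasing in $x$ for $j>b$ and nondecreasing for $j<b$. The symmetric statement holds for $N(i,b)$. If $f_1$ strictly decreased and $f_2$ strictly increased, there would be constraints at some $(a,j)$ with $j>b$ and some $(i,b)$ with $i<a$. This contradicts (a), and the opposite combination is excluded in the same way. Thus $f_1f_2$ satisfies (A.3).

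Moreover,
$$
\min\{N'(a-1,b-1)+1,\ N'(a,b)\}\ge\max\{N'(a-1,b),\ N'(a,b-1)\}.
$$
So $f_3$ either vanishes on both $NW$ and $SE$, or equals one on both $SW$ and $NE$. In each case (A.3) follows.

Hence $f$ is a function of $x$, plus a function of $y$, plus a nonnegative combination of the indicators $1(x<x_a,y<y_b)$. Its integral is nondecreasing in $C$. Changing the law of one observation at a time proves (b).

Conversely, let $p=(u,v)$ and $p'=(u',v')$ violate (a). Take $C=\mathcal I+\psi$, where $\psi\ge0$ is a small smooth bump that is positive at $(u,v')$ and vanishes near $p$, $p'$ and $(u',v)$. The empirical copula process of a smooth copula converges weakly (Segers, 2012, Proposition 3.1). It follows that the standardised values of $C_n-\mathcal I$ at $p,p'$ are asymptotically standard normal with correlation $r(p,p')$. Both are nonnegative with limiting probability $\frac14+\frac1{2\pi}\arcsin r$. By (A.1), $r<r_0$, so this limit is smaller than under independence. Thus (b) fails, with the other thresholds set to zero. □

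## A.3. Proof of Proposition 1

(i) We use the geometric randomisation familiar from online bidding (Chrobak et al., 2008). For $x>0$,
$$
1_B(x,y)\le\int_0^11\{x\le et,\ y\le f(t)\}\,\frac{dt}t ,
$$
because for $(x,y)\in B$ every $t\in[x/e,x]$ contributes. Integration and PQD give $\mu_C(B)\le\int_0^1ef(t)\,dt$.

(ii) Each function $a\log^+(ez/a)$ is nondecreasing, $e$-Lipschitz, convex in $\log z$ and at most $z$, with equality at $z=a$. So $\Phi$ has the first three properties, $\Psi\ge0$, $\Psi(\kappa^2)=0$ and $|\Psi'|\le e-1$. The function $\Delta$ is continuous and nonnegative. It vanishes on the boundary of the square and on $[\kappa,1]^2$.

On each corner square $[0,\kappa]^2$, the cdf in corner coordinates is $\Phi(xy)$. It is 2-increasing by convexity in $\log z$. Outside the two corner squares, each perturbation changes the density by at most $\kappa(e-1)/(1-\kappa)<1/2$. Hence $C_{\mathcal A}\in\mathcal C^+$.

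For $\mathcal A=[e\delta,\kappa^2]$ we have $\Phi(z)=e\delta\log^+(z/\delta)$ if $z\le e\delta$, and $\Phi(z)=z$ otherwise. So in a corner square the measure is Lebesgue on $\{xy>e\delta\}$. The rest of its mass lies on $xy=\delta$, with density $e\delta\,dx/x$ for $\delta/\kappa\le x\le\kappa$. Outside the corner squares the density changes by $O(\kappa)$ on a set of area $O(\delta/\kappa)$. □

## A.4. The Gaussian part

Let $M_n'$ be the maximum of $-\bar Q_n$ over the grid points of $A$ with $m\ge m_0$. Let $M_n''$ be the maximum over the remaining ones.

**Lemma 2.** *Let $A$ be a boundary rectangle, $b=b_n\to\infty$ and $g_n(b)\to g<\infty$. Then both $P_{\mathcal I}(M_n'\le b)$ and $\inf_{\mathcal C^+}P_C(M_n'\le b)$ tend to $e^{-g}$.*

*Proof.* By monotonicity in $b$ we may assume that $g>0$. Then $b^2\sim2\log\Gamma_n$, so $b\le3\sqrt\ell$ eventually. Changing $b$ by $O(\ell^{-1}+b^{-2})$ does not change $g$.

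Distances and squares in this proof refer to logit coordinates. Let $E_n$ be the part of $A$ where $|s|,|t|\le\log d$ and $m\ge m_0$. It is convex and contains a fixed disc. Also $|E_n|\sim\Gamma_n$, because $\log m_0=o(\log n)$.

Divide each unit square with integer vertices into $\lceil m\rceil^2$ equal *small squares*, where $m$ is evaluated at its centre. Let $\mathcal N$ be the set of vertices of small squares that lie within distance $1/\ell$ of $E_n$. Only $O(e^{2\ell})$ unit squares are involved, and $m^{1/12}\ge\ell^2/2$ on $\mathcal N$. Therefore
$$
\sum_{p\in\mathcal N}m(p)^2\exp\{-c\,m(p)^{1/12}\}\to0\qquad\text{for every }c>0.\tag{A.4}
$$

*Step 1: removing the ranks.* Put
$$
W_n(x,y)=\sum_k\{1(U_k\le x)-x\}\{1(V_k\le y)-y\},\qquad Z_n=W_n/\sqrt m .
$$
Take a grid point $z=(u,v)$ in $E_n$ and write $m=m(z)$. The value $n(\bar C_n-\mathcal I)(z)$ is a convex combination of the values at the adjacent lattice points. Such a point equals $(F_n(x),G_n(y))$, where $x,y$ are order statistics. The value there is
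$$
W_n(x,y)-n\{F_n(x)-x\}\{G_n(y)-y\}.
$$
Note that $nw(u),nw(v)\ge m$. By (F1), w.h.p. and for all $z$ simultaneously, the last term is at most $\ell^2$ in absolute value and $(x,y)$ lies within $K\ell/\sqrt m$ of $z$.

Next consider a small square. Reflections change only the sign of $W_n$ and the strictness of inequalities, so we may take it to be $[x_0,x_1]\times[y_0,y_1]\subset(0,\frac12]^2$. On it,
$$
W_n(x_0,y_0)-\sum_k\zeta_k\le W_n\le W_n(x_1,y_1)+\sum_k\zeta_k,
$$
where
$$
\zeta_k=y_11(U_k\le x_1)-y_01(U_k\le x_0)+x_11(V_k\le y_1)-x_01(V_k\le y_0)\in[0,2].
$$
Since $nE\zeta_1=2n(x_1y_1-x_0y_0)\le K$, we have $E\exp(\sum\zeta_k)\le K$. By Markov's inequality and (A.4), w.h.p. $\sum\zeta_k\le m^{1/8}$ for all small squares concerned.

Call $p\in\mathcal N$ a *neighbour* of $z$ if it lies within $K\ell/\sqrt m$ of $z$. We have shown that $\sqrt m\,\bar Q_n(z)$ lies between the smallest and the largest value of $W_n$ at the neighbours, up to an error $Km^{1/8}$. Hence, w.h.p., for every $z$:

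- if $-\bar Q_n(z)>b$, then $-Z_n>b-1/\ell$ at some neighbour;
- if $-Z_n>b+1/\ell$ at all neighbours, then $-\bar Q_n(z)>b$.

*Step 2: Gaussian approximation.* The variable $Z_n(p)$ has mean $\varepsilon\sqrt m\ge0$, variance at most $1+\varepsilon$, and summands bounded by $m^{-1/2}$. If $\varepsilon>m^{-1/4}$, Bernstein's inequality gives $P\{Z_n(p)\le0\}\le e^{-c\sqrt m}$. By (A.4) we may therefore restrict attention to
$$
\mathcal N_C=\{p\in\mathcal N:\varepsilon(p)\le m(p)^{-1/4}\}.
$$
On this set put $X=EZ_n-Z_n\ge-Z_n$, and let $Z$ be a centred Gaussian vector with the covariance of $X$. We claim that, for maxima over any subset of $\mathcal N_C$,
$$
P(\max X>b)\le P(\max Z>b-1/\ell)+o(1),\tag{A.5}
$$
and that the same holds with $X$ and $Z$ interchanged.

We use Lindeberg's method with a weighted version of the smooth maximum used by Chernozhukov et al. (2013). Let $\beta_p=m(p)^{1/8}$ and $e_p(x)=\exp\{\beta_p(x_p-b)\}$. Take a smooth $\vartheta:[0,\infty)\to[0,1]$ that is zero on $[0,\frac12]$ and one on $[1,\infty)$, and set $H=\vartheta(\sum_pe_p)$. By (A.4), for large $n$,
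$$
1(\max x>b)\le H(x)\le1(\max x>b-1/\ell).
$$
The derivatives of $\vartheta$ vanish above 1. So, by Hölder's inequality, if $\max_p|\beta_p\xi_p|\le1$, the remainder in the second-order Taylor expansion of $H(x+\xi)$ is at most
$$
K\,1\Big\{\sum_pe_p(x)\le e\Big\}\sum_pe_p(x)|\beta_p\xi_p|^3 .
$$
For $\xi$ independent of $x$, the expectation of this bound is at most $K\max_pE|\beta_p\xi_p|^3$.

Write $X$ and $Z$ as sums of $n$ i.i.d. vectors and exchange the summands one at a time. The terms of order at most two cancel. Both kinds of summand satisfy $nE|\beta_p\xi_p|^3\le Km_0^{-1/8}$. The condition $\max|\beta_p\xi_p|\le1$ always holds for the summands of $X$. For a Gaussian summand it fails with probability at most $n^3e^{-cn^{3/4}}$, and the remainder is then at most $K\max|\beta_p\xi_p|^2$, which contributes $o(1/n)$. This proves both versions of (A.5).

*Step 3: one square.* By Lemma 1, the variances of $Z$ are $1+O(m^{-1/4})$. We may standardise $Z$ at the cost of changing $b$ by $o(1/\ell)$.

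Fix $h\le1/10$ and a square $B$ of side $h$. For $a,a'\le h$ we have $1-(e^a-1)(e^{a'}-1)\ge e^{-h(a+a')}$. Since $0\le Ef_p\le\varepsilon(p)$, Lemma 1 shows that the correlations of $Z$ in $B$ are at least $(1-\theta)r_0^{1+2h}$. Here $\theta=Km^{-1/4}$, with $m$ evaluated at the centre of $B$.

By Slepian's inequality, $\max_BZ$ is stochastically dominated by the maximum of $\sqrt{1-\theta}\,\Omega((1+2h)p)+\sqrt\theta\,\omega_p$, where the $\omega_p$ are independent standard normal variables. Hence
$$
P(\max_BZ>b)\le P\Big(\sup_{[0,h(1+2h)]^2}\Omega>b-1/\ell\Big)+\sum_{p\in B\cap\mathcal N}e^{-c\,m(p)^{1/6}}.\tag{A.6}
$$
Tile the plane by squares of side $h$. By convexity of $E_n$, at most $(1+O(h))|E_n|/h^2$ of them meet $\mathcal N$. By (F3) and (A.4), the sum of the bounds (A.6) over these squares is at most $(1+O(h))g+o(1)$.

*Step 4: all squares.* Group the squares periodically into blocks of side about $b$, separated by corridors of width about $\sqrt b$. For some shift of this pattern the corridors contain a fraction $O(b^{-1/2})$ of the squares that meet $\mathcal N$. By (A.6) the corridors can be discarded.

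By Lemma 1, correlations between different blocks are at least $-\theta'$, where $\theta'=e^{-c\sqrt b}+K\ell^{-6}\le Kb^{-12}$. Add a common independent $N(0,\theta')$ variable $\omega$ to all coordinates. The correlations between blocks become nonnegative, and Slepian's inequality gives, for every $b'$,
$$
P(\max Z+\omega\le b')\ge\prod_{\text{blocks}}P\Big(\max_{\text{block}}Z+\omega\le b'\Big).
$$
We have $P(|\omega|>b^{-2})\le e^{-cb^8}$, and there are at most $e^{b^2}$ blocks. So $\omega$ can be removed from both sides at the cost of shifts by $b^{-2}$. By Step 3, the exceedance probabilities of the blocks are uniformly $o(1)$, and their sum is at most $(1+O(h))g+o(1)$. Combining this with Steps 1 and 2 and letting $h\to0$, we obtain
$$
\liminf_n\inf_{\mathcal C^+}P_C(M_n'\le b)\ge e^{-g}.
$$

*Step 5: independence.* Under $\mathcal I$ we have $\mathcal N_C=\mathcal N$ and $Z=\Omega$. For two neighbours of the same grid point, $Z_n(p)-Z_n(p')$ has variance at most $K\ell/\sqrt m$. By Bernstein's inequality it exceeds $1/\ell$ with probability at most $\exp(-c\sqrt m/\ell^3)$. Let $\mathcal N_0$ consist of the points of $\mathcal N$ nearest to the grid points in $E_n$. Step 1, (A.4) and (A.5) give
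$$
P_{\mathcal I}(M_n'\le b)\le P\Big(\max_{\mathcal N_0}\Omega\le b+3/\ell\Big)+o(1).
$$

Where $|s|,|t|\le\log d-9\log b$, the grid spacing is $O(b^{-9})$. Since $\log b=o(\log d)$, this part of $E_n$ contains $(1-O(h))\Gamma_n/h^2$ squares of side $h$ at mutual distances at least $h^2$. In each square choose a $b^{-8}$-net of $O(b^{16})$ points of $\mathcal N_0$.

By Borell's inequality, the oscillation of $\Omega$ at scale $b^{-8}$ in a square exceeds $b^{-2}$ with probability at most $e^{-cb^4}$. So, by (F3), each net has exceedance probability $(1+o(1))h^2b^3\varphi(b)/4$. By the normal comparison lemma (Leadbetter et al., 1983, Theorem 4.2.1), treating the squares as independent causes an error of at most
$$
K_h\,\Gamma_nb^{32}\exp\{-b^2/(1+e^{-h^2/2})\}.
$$
This tends to zero because $\Gamma_n\le Ke^{b^2/2}$. Letting $h\to0$ gives $\limsup P_{\mathcal I}(M_n'\le b)\le e^{-g}$. □

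## A.5. The sparse part

Fix $\eta\in(0,1)$ and put $\delta_\pm=(1\pm\eta)/(nb^2)$. In corner coordinates let
$$
B^+=\{(x\vee d^{-1})(y\vee d^{-1})\le\delta_+\},\qquad B^-=\{x,y\ge b/d,\ xy\le\delta_-\}.
$$
Let $\mathcal B^\pm$ be the union of these sets over those of the vertices $(0,1)$, $(1,0)$ that lie in $\bar A$. Integration gives $\mu_{\mathcal I}(B^\pm)=\delta_\pm\{\Lambda_n+O(\log b)\}$. So, if $b\to\infty$ and $\rho_n(b)\to\rho$,
$$
n\mu_{\mathcal I}(\mathcal B^\pm)\to(1\pm\eta)\rho.\tag{A.7}
$$

**Lemma 3.** *Let $A$ be a boundary rectangle, let $b\to\infty$, and let $g_n(b)$ and $\rho_n(b)$ be bounded. Then, w.h.p., an observation in $\mathcal B^-$ implies $M_n''>b$, and $M_n''>b$ implies an observation in $\mathcal B^+$.*

*Proof.* Let an observation $(x,y)$ lie in $B^-$. Then $nx,ny\ge b$ and $x,y\le b^{-3}$. By (F2), its ranks counted from the vertex are $nx(1+o(1))$ and $ny(1+o(1))$. Rounding the normalised ranks up to the grid gives a point $(x',y')$ of $A$ with $\lambda=nx'y'\le(1-\eta+o(1))/b^2$. At this point $-\bar Q_n\ge(1-\lambda)/\sqrt\lambda>b$. This proves the first implication.

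For the second we may assume that some grid point has $m<m_0$, so that $d\ge n^{1/3}$. Boundedness of $g_n(b)$ then gives $b^2\ge\ell$, and hence $m_0\le b^{48}$. It also gives $b^2\ge(4-o(1))\ell$ if $\bar A$ contains a vertex of the square.

*Reduction to the lattice.* On a lattice cell, $n(\mathcal I-\bar C_n)-b\sqrt m$ is convex in each variable. So an exceedance $-\bar Q_n>b$ at a grid point implies one at an adjacent lattice point.

Work in one quarter of the unit square, and count lattice coordinates $(i,j)$ from its outer vertex. Let $N(i,j)$ be the number of observations whose ranks, counted in the same way, are at most $i$ and $j$. Put $\lambda=ij/n$ and $i_0=\lfloor n/(d+1)\rfloor$. The relevant lattice points satisfy
$$
i_0\le i,j\le\lceil n/2\rceil,\qquad \lambda\le Km_0,\qquad m=\lambda(1-i/n)(1-j/n)\ge\lambda/5 .
$$
At these points $-\bar Q_n=\pm(N-\lambda)/\sqrt m$, with the plus sign at $(0,1)$ and $(1,0)$.

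By Theorem 1 for a single point, the relevant tail of $N$ is largest under independence, when $N$ is hypergeometric. Chernoff bounds (Hoeffding, 1963) and factorial moments give, for this law,
$$
P(N\le\lambda-t)\le e^{-t^2/(2\lambda)},\qquad P(N\ge\lambda+t)\le e^{-t^2/(2\lambda+t)},\qquad P(N\ge k)\le\lambda^k/k!.
$$

Cover the relevant points by blocks $(2^{r-1},2^r]\times(2^{s-1},2^s]$, and call $\bar\lambda=2^{r+s}/n$ the *level* of a block. Each level has $O(\Lambda_n+\log m_0)$ blocks. For fixed $c>0$, only $O(1)$ of them meet $\{\max(i,j)\ge cn\}$. If the vertex is not in $\bar A$, all relevant blocks are of this kind.

Each block splits into $O(m_0^2)$ subrectangles on which $\lambda$ varies by at most 1. Since $N$ is monotone, an exceedance in a subrectangle implies a deviation of at least $b\sqrt m-1$ at one fixed vertex of it.

*The vertices $(0,0)$ and $(1,1)$.* An exceedance requires $\lambda>b^2/5$, which leaves $O(\log m_0)$ levels. A subrectangle contributes at most $e^{-b^2/11}$. If $i,j\le n/10$, then $m\ge0.81\lambda$ and it contributes at most $e^{-0.4b^2}$. The total is at most
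$$
Km_0^3\big(e^{-b^2/11}+e^{-0.4b^2}\log n\big),
$$
where the second term is present only if the vertex lies in $\bar A$. This tends to zero.

*The vertices $(0,1)$ and $(1,0)$.* Since $\rho_n(b)$ is bounded, each level has $O(b^2)$ relevant blocks. On levels $\bar\lambda>b$ a subrectangle contributes at most $e^{-cb}$. The total is at most $Kb^2m_0^3e^{-cb}\to0$.

On levels $\bar\lambda\le b$, an exceedance with $N\ge2$ implies
$$
N(2^r,2^s)\ge k:=\max\{2,\lceil b\sqrt{\bar\lambda}/5\rceil\}.
$$
The levels with $k=2$ have $\bar\lambda\le100/b^2$, and the sum of $\bar\lambda^2$ over them is $O(b^{-4})$. The other $O(\log b)$ levels have $3\le k\le b^{3/2}$, and there $\bar\lambda^k/k!\le(25ek/b^2)^k\le Kb^{-6}$. The total probability is $O(b^{-2})$.

There remain exceedances with $N=1$. They require $m<b^{-2}$. Hence $i,j=o(n)$, the vertex lies in $\bar A$, and $ij\le(1+o(1))n/b^2$.

The points of this kind with $\min(i,j)\le bi_0$ are dominated by $O(\log b)$ lattice points with $\lambda\le K/b^2$. They contribute $O(b^{-2}\log b)$. For the others $i,j\ge\max(b,n/d)$, and (F2) places the observation counted by $N$ in $B^+$, w.h.p. □

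## A.6. Proof of Theorem 3

If two laws with continuous margins are at total variation distance $O(1/n)$, their samples can be coupled so as to differ in $O_P(1)$ observations. By (A.2), changing one observation changes $n\bar C_n$ by at most 2. The two values of $M_n'$ then differ by $O_P(m_0^{-1/2})=o_P(1/\ell)$. Such a difference does not affect the limits in Lemma 2, since $g_n(b_n\pm1/\ell)\to g$.

If $n\mu_C(\mathcal B)$ is bounded, this observation applies to $\mu_C$ and $\mu_C(\,\cdot\mid\mathcal B^c)$. Also,
$$
P_C(\text{no observation in }\mathcal B,\ M_n'\le b_n)=\{1-\mu_C(\mathcal B)\}^n\,P_{\mu_C(\cdot\mid\mathcal B^c)}(M_n'\le b_n).\tag{A.8}
$$

Take first $C=\mathcal I$ and $\mathcal B=\mathcal B^\pm$. By Lemmas 2 and 3, (A.7) and (A.8), all limit points of $P_{\mathcal I}(M_n\le b_n)$ lie between the two numbers $\exp\{-g-(1\pm\eta)\rho\}$.

For general $C\in\mathcal C^+$, Proposition 1(i) gives $n\mu_C(\mathcal B^+)\le e(1+\eta)\rho+o(1)$. The same argument yields
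$$
\liminf_n\inf_{\mathcal C^+}P_C(M_n\le b_n)\ge\exp\{-g-e(1+\eta)\rho\}.
$$

If $\rho=0$, independence attains this bound. If $\rho>0$, take $C_{\mathcal A}$ with $\kappa=\delta_-d/b_n$ and $\mathcal A=[e\delta_-,\kappa^2]$. This choice is admissible for large $n$, since $\kappa\le b_n^{-3}$ and
$$
\log(\kappa^2/\delta_-)=\Lambda_n+O(\log b_n)\asymp b_n^2.
$$
The arc in Proposition 1(ii) lies in $B^-$ and carries all its mass. Hence $n\mu_{C_{\mathcal A}}(\mathcal B^-)\to e(1-\eta)\rho$. Moreover, $\mu_{C_{\mathcal A}}$ conditioned on the complement of $\mathcal B^-$ is at distance $O(1/n)$ from $\mu_{\mathcal I}$. Lemmas 2 and 3 and (A.8) give
$$
\limsup_nP_{C_{\mathcal A}}(M_n\le b_n)\le\exp\{-g-e(1-\eta)\rho\}.
$$
Let $\eta\to0$. □

## A.7. Proof of Theorem 2

(i) For $t>0$ and large $n$, let $b_n^t\ge2$ be the unique solution of $g_n(b)+\rho_n(b)=t$. Then $b_n^t\to\infty$. We claim that
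$$
\rho_n(b_n^t)\to\min\{t,\nu\gamma/2\}.
$$
If $\nu=0$ or $d\le\sqrt n$, then $\rho_n=0$. Otherwise $\Gamma_n\asymp\log^2n$. This gives $(b_n^t)^2\ge(4-o(1))\ell$, with $(b_n^t)^2\sim4\ell$ along any subsequence on which $g_n(b_n^t)$ stays away from zero. Since $\Lambda_n/\ell\to2\gamma$, every limit point of $\rho_n(b_n^t)$ is at most $\min\{t,\nu\gamma/2\}$, and equals $\nu\gamma/2$ if it is less than $t$. The claim follows.

Theorem 3 now gives
$$
P_{\mathcal I}(M_n\le b_n^t)\to e^{-t},\qquad \inf_{\mathcal C^+}P_C(M_n\le b_n^t)\to\exp\big[-t-(e-1)\min\{t,\nu\gamma/2\}\big].
$$
Put $\tau=-\log(1-\alpha)$. By the first limit, $b_n^{\tau+\epsilon}\le b_n(\alpha)\le b_n^{\tau-\epsilon}$ eventually, for every small $\epsilon>0$. The second limit is continuous in $t$, and (i) follows.

(ii) Take $b=b_n(\alpha)$. By the above, $\rho_n(b)\to\tau$ and $g_n(b)$ is bounded. Let $\eta_k=1/(k+2)$. Use $C_{\mathcal A}$ with $\kappa=1/5$ and $\mathcal A=\{\kappa^2,a_1,a_2,\dots\}$, where
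$$
a_k=\frac{e(1-2\eta_k)}{n_k\,b_{n_k}(\alpha)^2}.
$$
Choose $n_k$ increasing so fast that two conditions hold for $n=n_k$ and $\eta=\eta_k$.

- The exceptional probability in Lemma 3 is less than $1/k$ for all $C\in\mathcal C^+$.
- $\Phi(z)=a_k\log(ez/a_k)$ in a neighbourhood of $z=\delta_-$.

The second condition can be met because the term with $a_k$ is positive at $\delta_-$. The earlier terms vanish there once $n_k$ is large, and the later ones are uniformly small once $n_{k+1}$ is large.

Put $x_0=b/d$. On the curve $xy=\delta_-$ we have $\partial_x\Phi(xy)=a_k/x$. So the set $\{x_0\le x\le\delta_-/x_0,\ xy\le\delta_-\}$ has mass $a_k\log(\delta_-/x_0^2)$. By PQD, its part with $y<x_0$ has mass at most $\delta_-$. Hence $n_k\mu_{C_{\mathcal A}}(\mathcal B^-)\to e\tau$. By Lemma 3, the probability of a blue cell along $n_k$ is at least $1-e^{-e\tau}-o(1)$. Part (i) supplies the reverse bound.

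(iii) Let $E$ be the logit image of $A$. For large $n$ we have $E_n=E$ and $M_n=M_n'$. Steps 1 and 2 of Lemma 2 and the bound (A.6) also apply to a fixed $b\ge1$. They give
$$
\limsup_n\sup_{\mathcal C^+}P_C(M_n>b)\le(1+O(h))\frac{|E|}{h^2}\,P\Big(\sup_{[0,h(1+2h)]^2}\Omega\ge b\Big).
$$
Under independence, weak convergence of the empirical copula process shows that $M_n$ converges in law to $\sup_E\Omega$. The cdf of this variable is continuous and strictly increasing. So $b_n(\alpha)$ tends to its upper $\alpha$-quantile $b(\alpha)$, and $\liminf_n\operatorname{size}_n(\alpha)\ge\alpha$. Apply the last display with $b=b(\alpha)-b(\alpha)^{-2}$. Let $\alpha\to0$ using (F3), and then let $h\to0$. □

## References for Appendices

- Chernozhukov, V., Chetverikov, D., Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41, 2786–2819.
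- Chrobak, M., Kenyon, C., Noga, J., Young, N.E. (2008). Incremental medians via online bidding. *Algorithmica* 50, 455–478.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.
- Leadbetter, M.R., Lindgren, G., Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes.* Springer.
- Piterbarg, V.I. (1996). *Asymptotic Methods in the Theory of Gaussian Processes and Fields.* American Mathematical Society.
- Segers, J. (2012). Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. *Bernoulli* 18, 764–782.
- Wellner, J.A. (1978). Limit theorems for the ratio of the empirical distribution function to the true distribution function. *Z. Wahrsch. Verw. Gebiete* 45, 73–88.
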